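# Optimal Global PAC Bounds for Learning Discrete Time Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov chain learned from observations is useful for verification only if it gives temporal properties nearly the right probabilities. Bazille, Genest, Jegourel and Sun gave such a guarantee for CTL when the support of the chain is known. Their stopping rule asks that each of the $m$ states, however rare, be visited a number of times quadratic in a conditioning number $B$.

We show that an expected *total* of $O(B(m+\log(1/\delta))/\varepsilon^2)$ observed transitions suffices to learn a chain that, with probability $1-\delta$, is $\varepsilon$-accurate for all CTL path formulas at once. This is optimal in the worst case up to a constant factor, and rare states need not be visited. For a single formula, not revealed to the learner, the bound drops to $O(B(m/\varepsilon+\log(1/\delta)/\varepsilon^2))$. On terminating chains the latter guarantee extends to every LTL formula. The estimator is Laplace smoothing, and the learner does not need to know $B$.

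## 1 Introduction

The transition probabilities of a Discrete-Time Markov Chain (DTMC) are often estimated by counting transitions along observed runs. The estimated chain is then given to a model checker, possibly with properties that were unknown when the data were collected. Small errors on transitions can accumulate along a run, so the guarantee one wants concerns the probabilities of the properties themselves.

Bazille, Genest, Jegourel and Sun [3] gave such a *global* Probably Approximately Correct (PAC) bound for CTL. They estimate every row of the transition matrix and bound the propagation of the errors through a conditioning number $B$. Their main theorem [3, Theorem 6] requires up to order $B^2\log(m/\delta)/\varepsilon^2$ visits *to each state*. Since runs start from the initial state, meeting this requirement can take exponentially many observations. They leave rare states, and cheaper learning for subsets of CTL, as open problems.

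We do not estimate rows one by one. Instead we compare the learned chain with the Monte-Carlo estimator of a property, averaged over all samples that have the observed transition counts. After $n$ runs, the two differ by a term of order $m/n$, whatever the property and the length of the runs. Our contributions are the following.

- We learn a DTMC accurate for all CTL path formulas simultaneously from $O(h(m+\log(1/\delta))/\varepsilon^2)$ expected observations, where $h\le B$ is a hitting time (Theorem 5). For any fixed set $\Psi$ of formulas, of which the learner knows only the size, $O(h(m/\varepsilon+\log(|\Psi|/\delta)/\varepsilon^2))$ observations suffice.
- We prove that the first bound is optimal jointly in $B$, $m$, $\varepsilon$ and $\delta$ (Theorem 2).
- For terminating chains, frequency estimation from $O(m/\varepsilon+\log(1/\delta)/\varepsilon^2)$ runs is accurate for any fixed LTL formula (Theorem 3). This is optimal when $\varepsilon\le c/\log m$ (Theorem 4).

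Sections 2 and 3 give background and related work. Section 4 states the problem and the first lower bound. Section 5 treats frequency estimation, and Section 6 proves the main result. Section 7 compares the bounds, and Section 8 concludes.

## 2 Background

**Definition 1 (DTMC).** A DTMC consists of a finite set $S$ of states, an initial state $s_0$, and a stochastic matrix $A=(a_{ij})_{i,j\in S}$. Its *support* is the graph of pairs $(i,j)$ with $a_{ij}>0$.

We assume that $m=|S|\ge2$ and that every state is reachable from $s_0$. A BSCC is a bottom strongly connected component of the support. A set of states is *unavoidable* if it meets every BSCC. Such a set is reached almost surely from every state [2]. The chain is *terminating* if every BSCC is a single state.

Logarithms are natural, and $c,c'$ denote positive absolute constants.

### 2.1 PAC-learning for properties

Let $\gamma(A,\varphi)$ be the probability that a run from $s_0$ satisfies $\varphi$. For a set $\Psi$ of properties, put
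$$\mathcal D_\Psi(A,A')=\sup_{\varphi\in\Psi}|\gamma(A,\varphi)-\gamma(A',\varphi)|.$$

As in [3], a *CTL path formula* has the form $\mathbf X\varphi_1$, $\varphi_1\mathbf U\varphi_2$, $\mathbf F\varphi_1$ or $\mathbf G\varphi_1$, where $\varphi_1,\varphi_2$ are CTL state formulas over the state names. The set of states satisfying a state formula depends only on the support. For a given support, the path formulas therefore reduce to $\mathbf XS_1$, $\mathbf GS_1$ and $S_1\mathbf US_2$, with $S_1,S_2\subseteq S$ disjoint. We call this set of properties $\Psi_{\rm CTL}$. It has at most $3^m+2\cdot2^m\le5^m$ elements.

### 2.2 Monte-Carlo estimation

We use Hoeffding's inequality in a form that survives conditioning.

**Theorem 1 (Hoeffding bound).** *Let $\bar Y$ be the mean of $n$ independent Bernoulli variables of parameter $\gamma$, and let $N$ be any random variable. Then $\mathbb P(|\mathbb E[\bar Y\mid N]-\gamma|>x)\le2e^{-2nx^2}$ for all $x>0$.*

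Indeed, $\mathbb Ee^{s(\bar Y-\gamma)}\le e^{s^2/(8n)}$ for all real $s$ [11]. By Jensen's inequality the same holds for $\mathbb E[\bar Y\mid N]$, and Chernoff's method applies.

### 2.3 Conditioning and hitting times

For $F\subseteq S$, let $\mathrm{Pre}(F)$ be the set of states outside $F$ that can reach $F$. Let $\mathrm{Cond}^\ell_F$ be the least probability, over starting states in $\mathrm{Pre}(F)$, of leaving $\mathrm{Pre}(F)$ within $\ell$ steps. Let $\ell_F$ be the least $\ell$ for which it is positive. The number used in [3, Theorem 6] is
$$B(A)=\max_{F:\ \mathrm{Pre}(F)\ne\emptyset}\ \ell_F/\mathrm{Cond}_F^{\ell_F}.$$

We let $h(A)$ be the largest expected time to reach an unavoidable set, over all such sets and all starting states. Then
$$1\le h(A)\le B(A).$$
The first inequality holds because $S\setminus\{s_0\}$ is unavoidable. For the second, an unavoidable $D\neq S$ has $\mathrm{Pre}(D)=S\setminus D$. So each successive group of $\ell_D$ steps reaches $D$ with probability at least $\mathrm{Cond}_D^{\ell_D}$.

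## 3 Related work

The closest work is [3]. Its Theorem 6 states a PAC bound for each CTL formula once every state has been left $(1.1B)^2H^*$ times, with $B$ evaluated on the learned matrix. Here $H^*$ is the number of samples needed to estimate the individual transitions of that state. It is of order $\log(m/\delta)/\varepsilon^2$ when the states have transition probabilities bounded away from $0$ and $1$. We compare with that statement and do not use its proof.

In Statistical Model Checking, unbounded properties are often handled with a known lower bound on the transition probabilities [1,6]. With known support, Kueffner et al. [12] build confidence sequences for the rows that are valid for all objectives at once. Their termination guarantee assumes that every row is sampled infinitely often. Entrywise perturbation bounds [14] give a finer view of error propagation than one condition number. Optimal analyses of plug-in estimators in reinforcement learning, such as [19], assume that any state can be sampled on demand.

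Grünewälder and Obermayer [10] conditioned the Monte-Carlo value estimator on the transition counts. They showed that the result equals the plug-in estimator for acyclic chains, and differs from it in general. Our proof follows this idea and bounds the difference. Cheikhi and Russo [5] compare plug-in and Monte-Carlo estimation asymptotically. The preprint [20] compares the law of a cycle given the counts with its fitted law, in particular through their covariances.

The law of a path given its counts is described by the BEST theorem; see Whittle [16] and Zaman [17]. Comparing draws with and without replacement is the method of the finite de Finetti theorems of Diaconis and Freedman [7] and Zaman [18]. We need such a comparison for stopped walks, and prove it in Section 5. That proof uses the finite case of a representation due to Föllmer and Knispel [8], and a weighting device from martingale theory [9].

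Finally, if only runs are counted and computation is free, there is a generic way to learn for CTL from $O((m+\log(1/\delta))/\varepsilon^2)$ runs. One estimates all of $\Psi_{\rm CTL}$ by Monte-Carlo and searches for a chain that fits the estimates. This argument gives neither an efficient estimator, nor our bound on the number of transitions, nor the better bound for a single unknown formula.

## 4 Problem statement

The learner knows the support of $A$. It observes a run from $s_0$, one transition at a time, and may reset the system to $s_0$. Each observed transition is called an *event*. The learner outputs a stochastic matrix $A'$ whose support is contained in that of $A$. It must ensure
$$\mathbb P(\mathcal D_\Psi(A,A')>\varepsilon)\le\delta.\tag{1}$$
Its cost is the expected number of events. Our upper bounds apply to the following class of properties.

**Definition 2 (Hitting property).** A *hitting property* is a pair $(D,E)$, where $D$ is unavoidable and $E$ is a set of paths from $s_0$ that end at their first visit to $D$. A run satisfies it if its prefix up to its first visit to $D$ belongs to $E$.

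This class is closed under negation and contains $\Psi_{\rm CTL}$:

- For $\mathbf XS_1$, take $D=S\setminus\{s_0\}$.
- For $S_1\mathbf US_2$, let $D$ be the union of $S_2$ and the BSCCs disjoint from $S_2$. The same $D$ works for step-bounded until.
- $\mathbf GS_1$ is the negation of $\mathbf F(S\setminus S_1)$.

On a terminating chain, every LTL formula is a hitting property, with $D$ the set of absorbing states.

Our first result is negative and sets the target.

**Theorem 2.** *Let $m\ge3$, $b>1$ and $0<\varepsilon,\delta\le c$. There is a family of $m$-state chains with a common support and with $h(A)=B(A)=b$, such that every learner satisfying (1) for $\Psi_{\rm CTL}$ on this family has cost at least*
$$c'\,b\,\frac{m+\log(1/\delta)}{\varepsilon^2}$$
*on one of its members.*

*Proof.* Take absorbing states $t_1,\dots,t_k$, with $k=m-1$, and a positive probability vector $p$. The state $s_0$ loops with probability $1-1/b$ and moves to $t_j$ with probability $p_j/b$. Then $h(A)=B(A)=b$.

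Only the exits from $s_0$ carry information on $p$, and they are independent samples of $p$. Each step from $s_0$ is an exit with probability $1/b$, so the cost is at least $b$ times the expected number of exits. Let $x$ be the supremum of that expectation over the family.

Accuracy for all formulas $\mathbf FF$ yields an estimate of $p$ within total variation distance $\varepsilon$. If we abort the learner when it exceeds $10x$ exits, it still succeeds with probability at least $4/5$. This estimation task needs $\Omega(k/\varepsilon^2)$ samples, already for positive vectors near the uniform one (see [4]). Hence $x=\Omega(m/\varepsilon^2)$.

Next take $p_1=1/2$ and $p_1'=1/2+3\varepsilon$, with the remaining mass spread evenly. Accuracy for $\mathbf Ft_1$ gives a sequential test between $p$ and $p'$ with both error probabilities at most $\delta$. Wald's bound for such tests [15] gives
$$x\cdot\mathrm{KL}(p\|p')\ge(1-2\delta)\log\frac{1-\delta}{\delta}.$$
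Since $\mathrm{KL}(p\|p')=O(\varepsilon^2)$, we get $x=\Omega(\log(1/\delta)/\varepsilon^2)$. □

*Example 1.* Take states $s_0,\dots,s_{m-2}$ and an absorbing state $z$. Each $s_i$ with $i<m-2$ moves to $s_{i+1}$ or to $z$ with probability $1/2$, and $s_{m-2}$ moves to $z$. A rule that waits for every state, such as that of [3], needs at least $2^{m-2}$ runs on average. Yet $h(A)\le2$, so Theorem 5 will learn this chain for all of CTL at cost $O((m+\log(1/\delta))/\varepsilon^2)$.

## 5 Learning for properties of a terminating run

Fix an unavoidable set $R$ with $s_0\notin R$. A *trace* is a path of length at least one that ends in $R$ and has no inner state in $R$. It is a *stem* if it starts at $s_0$, and an *excursion* if it starts in $R$.

A *sample* $W$ is an indexed family of $n\ge1$ stems and of $K_r\ge0$ excursions from each $r\in R$. Excursions are needed only in Section 6, but we allow them in the lemmas.

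### 5.1 Frequency estimation of a DTMC

Let $n_{ij}$ count the transitions from $i$ to $j$ in $W$. Put $N=(n_{ij})$, $n_i=\sum_jn_{ij}$ and $V=\{i:n_i>0\}$. The counts satisfy
$$n_i=n\mathbf 1\{i=s_0\}+\sum_jn_{ji}\quad(i\notin R),\qquad n_r=K_r\quad(r\in R).\tag{2}$$
The *frequency estimator* $\hat A$ has entries $\hat a_{ij}=n_{ij}/n_i$ for $i\in V$. Its other rows are arbitrary. For $s=s_0$ or $s\in R\cap V$, let $g_s(i)$ be the expected number of departures from $i$ in a trace of $\hat A$ started at $s$.

**Lemma 1.** *For every state $i$, we have $n\,g_{s_0}(i)+\sum_{r\in R\cap V}K_r\,g_r(i)=n_i$.*

*Proof.* Every state entered in $W$ lies in $V\cup R$, so both sides vanish outside $V$. Every state of $V$ has a path to $R$ along a trace of $W$. Hence the restriction of $\hat A$ to $V\setminus R$ has spectral radius below $1$. The system
$$y_i=n\mathbf 1\{i=s_0\}+\sum_{j\in V}y_j\hat a_{ji}\quad(i\in V\setminus R),\qquad y_r=K_r\quad(r\in R\cap V)$$
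therefore has a unique solution. The left side of the lemma solves it by the Markov property, and the right side by (2). □

### 5.2 PAC bounds for a property of the stem

The main result of this section needs no knowledge of the support.

**Theorem 3.** *Let $W$ consist of $n$ independent stems of $A$. For every hitting property $\varphi=(R,E)$ and every $x>0$,*
$$\mathbb P\Big(|\gamma(A,\varphi)-\gamma(\hat A,\varphi)|>x+\frac{17m}{n}\Big)\le2e^{-2nx^2}.$$

On a terminating chain, $O(m/\varepsilon+\log(1/\delta)/\varepsilon^2)$ runs thus suffice for any fixed LTL formula, although $A$ may have order $m^2$ parameters. The impossibility results for LTL in [3,6] rely on chains that make random choices forever, so there is no conflict.

To prove the theorem, we describe a sample by stacks of cards. The stack at $i$ has $n_i$ cards, of which $n_{ij}$ bear the label $j$. Cards with the same label are indistinguishable. A *shuffle* is a random system of stacks in which the bottom labels of some stacks are prescribed, and all other cards are ordered uniformly, independently across stacks.

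We compare two walks from $s_0$. The first follows $\hat A$. The second, the *urn walk*, removes the top card of its current state and moves to the state written on it.

Both are stopped by a function $\kappa:S\to[0,1]$ with $\kappa(s_0)=0$ and $\kappa=1$ outside $V$. At each visit to $i$, the walk stops with probability $\kappa(i)$, using an independent coin. If the urn walk needs a card from an empty stack, it ends and its path is marked as jammed.

Let $P$ and $Q$ be the laws of the two outcomes. Let $g(i)$ be the expected number of departures from $i$ under $P$.

**Proposition 1.** *If $g(i)\le\rho n_i$ for all $i$, then for every mixture of shuffles and every set $\mathcal E$ of outcomes,*
$$|P(\mathcal E)-Q(\mathcal E)|\le17m\rho.$$

We prove this in Section 5.3. The link with samples is the following form of the BEST theorem.

Read $W$ in this order: the first stem, then the excursions from its endpoint, then the other traces in a fixed order of their indices. At each state, list the successive destinations from top to bottom. This gives *the stacks of $W$*.

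**Lemma 2.** *If $W$ is uniform among the samples with counts $N$, then its stacks form a mixture of shuffles.*

*Proof.* Call a system of stacks *proper* if following bottom cards from any state of $V\setminus R$ leads to $R$. The stacks of $W$ are proper. Indeed, the last departure from $i\notin R$ leads either to $R$ or to a state whose last departure comes later.

Conversely, take proper stacks and generate traces in the reading order by removing cards. By (2), a card is available whenever one is needed, and the stacks at $R$ are used up.

At the end, each $i\notin R$ has as many cards left as there are remaining cards labelled $i$. Summing over $i\notin R$ shows that no remaining card has its label in $R$. If a stack is nonempty, its bottom card remains, and so points to a nonempty stack outside $R$. Iterating contradicts properness. Thus all cards are used.

The two maps are inverse to each other, so the stacks of $W$ are uniform among proper systems. Properness depends only on the bottom cards outside $R$. Conditioning on those cards gives a shuffle. □

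*Proof of Theorem 3.* A sample has probability $\prod a_{ij}^{n_{ij}}$, so $W$ is uniform given $N$. Fix $N$ and let $\kappa$ be the indicator of $S\setminus V$. Then $P$ is the law of a stem of $\hat A$, and $Q$ is the law of the first stem of $W$ given $N$.

Let $\bar Y$ be the fraction of the stems of $W$ that lie in $E$. By symmetry, $Q(E)=\mathbb E[\bar Y\mid N]$. Lemma 1 allows $\rho=1/n$, so Lemma 2 and Proposition 1 give
$$|\gamma(\hat A,\varphi)-\mathbb E[\bar Y\mid N]|\le17m/n.$$
Theorem 1 concludes. □

### 5.3 Comparing the two walks

In this subsection $N$ is fixed, and all expectations refer to the stopped $\hat A$-walk $X_0,\dots,X_\zeta$.

Let $U=\{i:g(i)>0\}$. For $j\in U$, let $P_j$ and $\mathbb E_j$ refer to the walk started at $j$ and not stopped at time $0$. This walk has finite expected length and departs only from states of $U$.

For $C\subseteq U$, let $G_C(j,i)$ be the expected number, under $P_j$, of departures from $i$ made before any departure from a state outside $C$. Put
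$$u_C(j)=\sum_{i\in C}G_C(j,i)/n_i.$$
The next lemma is a finite case of the representation of potentials as expected suprema [8].

**Lemma 3.** *There is a function $\lambda:U\to(0,\infty)$ such that, with $w=\max_{t<\zeta}\lambda(X_t)$,*
$$u_{\{\lambda\le z\}}(j)=\mathbb E_j[w\,\mathbf 1\{w\le z\}]\qquad\text{for all }j\in U,\ z>0.$$

*Proof.* Let $e_C(j)$ be the $P_j$-probability that all departures are from $C$. Both $u_C$ and $e_C$ vanish outside $C$. Start with $C_{|U|}=U$, for which $e_U=1$.

Suppose that $C_k$ has $k$ elements and $e_{C_k}>0$ on $C_k$. Let $i_k$ maximize $u_{C_k}/e_{C_k}$ on $C_k$, and let $\lambda(i_k)=\lambda_k$ be the maximum. Put $C_{k-1}=C_k\setminus\{i_k\}$.

Let $\pi(j)$ be the $P_j$-probability that there is a departure from outside $C_{k-1}$ and that the first one is from $i_k$. The strong Markov property gives
$$u_{C_k}=u_{C_{k-1}}+u_{C_k}(i_k)\,\pi,\qquad e_{C_k}=e_{C_{k-1}}+e_{C_k}(i_k)\,\pi.$$
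Hence
$$u_{C_k}-u_{C_{k-1}}=\lambda_k(e_{C_k}-e_{C_{k-1}}).\tag{3}$$
In particular, $u_{C_{k-1}}-\lambda_ke_{C_{k-1}}=u_{C_k}-\lambda_ke_{C_k}\le0$. Since $u_{C_{k-1}}>0$ on $C_{k-1}$, we get $e_{C_{k-1}}>0$ there. So the construction continues, with $\lambda_{k-1}\le\lambda_k$.

Finally, $e_{C_k}-e_{C_{k-1}}$ is the probability that $k$ is the largest index of a state departed from. In that case $w=\lambda_k$. Sum (3) over the $k$ with $\lambda_k\le z$. □

For $t<\zeta$, write $i=X_t$. Let $x_i$ count the earlier departures from $i$, and $x_{ij}$ those that went to $j$. Define
$$v_t=\frac1{n_i^2}\sum_{j:\,\hat a_{ij}>0}\frac{(x_{ij}-x_i\hat a_{ij})^2}{\hat a_{ij}},\qquad w_t=\max_{s\le t}\lambda(X_s).$$
The quantity $v_t$ measures how much removing the earlier cards would distort the stack at $i$.

**Lemma 4.** *We have $\mathbb Ew\le m\rho$ and $\mathbb E\sum_{t<\zeta}v_t/w_t\le3m\rho$.*

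*Proof.* Lemma 3 with $z$ large gives $\mathbb Ew=\sum_{i\in U}g(i)/n_i\le m\rho$.

For the second bound, fix $z$, put $C=\{\lambda\le z\}$, and fix $i\in C$. In what follows we count only departures made before any departure from outside $C$. These are exactly the departures with $w_t\le z$.

Let $p$ be the probability of departing from $i$ at least once. For $\hat a_{ij}>0$, let $f_j$ be the probability of departing from $i$ again after a step from $i$ to $j$. Put $f=\sum_j\hat a_{ij}f_j<1$. Then $f_j=0$ for $j\notin C$, and
$$\frac p{1-f}\le g(i),\qquad\frac1{1-f}=G_C(i,i),\qquad\frac{f_j}{1-f}\le G_C(j,i)\quad(j\in C).\tag{4}$$

The first departure from $i$ has $v_t=0$, so we may assume $f>0$. A $(k+1)$-th departure occurs with probability $pf^k$. Given that it occurs, the $k$ earlier destinations are independent with law $(\hat a_{ij}f_j/f)_j$. Splitting into variance and squared bias, the conditional mean of $n_i^2v_t$ at that departure is at most
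$$\frac kf\sum_jf_j+\frac{k^2}{f^2}\sum_j\hat a_{ij}(f_j-f)^2\ \le\ \frac kf\sum_jf_j+\frac{k^2(1-f)}f,$$
where we used $f_j^2\le f_j$.

Multiply by $pf^k$ and sum over $k$. We have $\sum_kkf^{k-1}=(1-f)^{-2}$ and $\sum_kk^2f^{k-1}\le2(1-f)^{-3}$. By (4), the result is at most
$$\frac p{(1-f)^2}\Big(\sum_jf_j+2\Big)\le3g(i)\sum_{j\in C}G_C(j,i).$$

Divide by $n_i^2$, use $g(i)\le\rho n_i$, and sum over $i\in C$. With Lemma 3, this gives
$$\mathbb E\sum_{t<\zeta}v_t\mathbf 1\{w_t\le z\}\le3\rho\sum_{j\in U}u_C(j)=3\rho\sum_{j\in U}\mathbb E_j[w\mathbf 1\{w\le z\}].$$
Integrate against $z^{-2}dz$ on $(0,\infty)$. The left side becomes $\mathbb E\sum_{t<\zeta}v_t/w_t$, and each expectation on the right becomes $1$. □

*Proof of Proposition 1.* By convexity it suffices to treat one shuffle.

Call a departure from $i$ *safe* if $x_i+1\le n_i/2$. An unsafe departure requires more than $n_i/2$ departures from $i$ in total. By Markov's inequality, some departure is unsafe with probability at most $2m\rho$.

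Let $q_t$ be the law of the next card, given that the urn walk has followed $X_0,\dots,X_t$. Define the likelihood ratio by
$$Z_0=1,\qquad Z_{t+1}=Z_t\,q_t(X_{t+1})/\hat a_{X_tX_{t+1}}.$$
We run it up to the first time $\sigma$ at which the walk stops, or the next departure is unsafe, or $Z\notin(0,2]$. This time is bounded.

Consider a path $\omega$ whose departures are all safe. Then either $Z_\sigma=Q(\omega)/P(\omega)$ or $|Z_\sigma-1|\ge1$. Therefore
$$\sup_{\mathcal E}|P(\mathcal E)-Q(\mathcal E)|=\mathbb E\Big(1-\frac{Q(\omega)}{P(\omega)}\Big)_+\le2m\rho+\mathbb E|Z_\sigma-1|.\tag{5}$$

For $t<\sigma$ and $i=X_t$, let $b_t(j)=(n_{ij}-x_{ij})/(n_i-x_i)$ be the composition of the remaining stack. The law $q_t$ differs from $b_t$ only by excluding a prescribed bottom card, if there is one. Hence $\|q_t-b_t\|_1\le2/(n_i-x_i)\le4/n_i$. With $j=X_{t+1}$, write
$$Z_{t+1}-Z_t=Z_t\frac{b_t(j)-\hat a_{ij}}{\hat a_{ij}}+Z_t\frac{q_t(j)-b_t(j)}{\hat a_{ij}}.$$
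The absolute value of the second term has conditional mean at most $8/n_i$. These terms contribute at most $8m\rho$ to $\mathbb E|Z_\sigma-1|$.

The first terms are the increments of a martingale $M$, with $M_0=0$, stopped at $\sigma$. Since $b_t(j)-\hat a_{ij}=(x_i\hat a_{ij}-x_{ij})/(n_i-x_i)$, their conditional variances are at most $16v_t$.

Put $w_t=w$ for $t\ge\zeta$. The weight $w_t$ is nondecreasing and is known before $X_{t+1}$ is drawn, so
$$\mathbb E\frac{M_{t+1}^2}{w_{t+1}}\le\mathbb E\frac{M_{t+1}^2}{w_t}\le\mathbb E\frac{M_t^2}{w_t}+16\,\mathbb E\Big[\mathbf 1\{t<\zeta\}\frac{v_t}{w_t}\Big].$$
Lemma 4 gives $\mathbb E[M_\sigma^2/w]\le48m\rho$. By the Cauchy–Schwarz inequality,
$$\mathbb E|M_\sigma|\le\sqrt{\mathbb Ew\cdot\mathbb E[M_\sigma^2/w]}\le7m\rho.$$
The right side of (5) is thus at most $(2+8+7)m\rho$. □

### 5.4 Optimality of the term $m/n$

A learner that knows the property needs only $O(\log(1/\delta)/\varepsilon^2)$ runs. A learner that must output a DTMC without knowing it needs more, whatever estimator it uses.

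**Theorem 4.** *Let $m\ge3$ and $0<\varepsilon\le c/\log m$. There is a terminating support on $m$ states with the following property. If a learner sees $n$ complete runs and satisfies (1) with $\delta=1/100$, for every chain with this support and every single LTL formula, then $n\ge c'm/\varepsilon$.*

*Proof.* Let $k=m-2$. From $s_0$ the chain moves uniformly to one of $t_1,\dots,t_k$. The state $t_j$ loops with probability $p_j$, and otherwise moves to an absorbing state. Draw the $p_j$ independently and uniformly from $(0,1)$.

Let $\mu_j$ and $\hat p_j$ be the learned probabilities of entering $t_j$ and of looping there. Put $\Lambda=\sum_j\mu_j(\hat p_j-p_j)^2$.

*Accuracy forces $\Lambda$ to be small.* Partition the runs into cells $(j,x)$, where $t_j$ is the state entered and $x\in\{0,1,2\}$ is the number of loops at $t_j$, capped at $2$. Every union of cells is defined by an LTL formula. The function
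$$f(j,x)=p_j^2-2p_j\mathbf 1\{x\ge1\}+\mathbf 1\{x=2\}\in[-1,1]$$
has mean $0$ in the true chain and mean $\Lambda$ in the learned chain.

Form a random formula by including each cell independently with probability $1/2+f/4$. Given $p$, this formula is independent of the data. Let $\Xi$ be its learned probability minus its true probability.

Condition on $p$ and on the learned chain. Then $\Xi_0=\Xi-\Lambda/4$ is a weighted sum of independent centered Bernoulli variables with parameters in $[1/4,3/4]$. Each has kurtosis at most $3$, so $\mathbb E\Xi_0^4\le3s^4$, where $s^2=\mathbb E\Xi_0^2$. Hölder's inequality gives
$$\frac s{2\sqrt3}\le\tfrac12\mathbb E|\Xi_0|=\mathbb E(\Xi_0)_+\le s\sqrt{\mathbb P(\Xi_0\ge0)}.$$
Thus $\Xi\ge\Lambda/4$ with conditional probability at least $1/12$, which is also true if $s=0$. The guarantee of the learner now implies $\mathbb P(\Lambda>4\varepsilon)\le12/100$.

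Let $I=\{j:1/4\le p_j\le3/4\}$. We have $|I|\ge k/2$ with probability at least $1/2$. Applying the guarantee to $\mathbf X\{t_j:j\in I\}$ gives $\mu(I)\ge|I|/k-\varepsilon$ with probability at least $99/100$. So with probability at least $1/3$, both $\mu(I)\ge1/2-\varepsilon$ and $\Lambda\le4\varepsilon$ hold.

In that case the set $I'=\{j\in I:|\hat p_j-p_j|\le6\sqrt\varepsilon\}$ has $\mu(I')\ge1/2-\varepsilon-1/9\ge1/3$. Hence $\mathbb E\mu(I')\ge1/9$.

*This requires many runs.* Suppose that $b_j$ runs enter $t_j$ and depart from it $d$ times in total. The posterior density of $p_j$ at $p$ is $(d+1)\,\mathbb P(\mathrm{Bin}(d,1-p)=b_j)$. On $[1/4,3/4]$ it is $O(\sqrt{b_j+1})$:

- if $d\le8b_j$, the binomial probability is $O(1/\sqrt{d+1})$;
- if $d>8b_j$, it is at most $e^{-d/32}$ by Hoeffding's inequality.

Conditioning on the data and on the learner's output, we obtain
$$\mathbb E\mu(I')=O\Big(\sqrt{\varepsilon\,(1+\mathbb E\max_jb_j)}\Big).$$
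Also $\mathbb E\max_jb_j\le\log(k\,\mathbb Ee^{b_1})\le\log k+2n/k$. So $\varepsilon(1+\log k+2n/k)$ is at least an absolute constant. For $c$ small enough, the claim follows. □

The two-point argument in Theorem 2 shows that $\Omega(\log(1/\delta)/\varepsilon^2)$ runs are also needed. Hence Theorem 3 is optimal up to a constant factor for $\varepsilon\le c/\log m$ and $\delta\le c$.

## 6 Learning for the full CTL logic

We now consider an arbitrary DTMC with known support. A formula may still be undecided when the run enters a BSCC, so the learner must also sample inside the BSCCs.

Choose one *root* in each BSCC, different from $s_0$. This is possible because $\{s_0\}$ is not a BSCC. Let $R$ be the set of roots, $C_r$ the BSCC of $r$, and $m_r=|C_r|$. Every excursion from $r$ ends at $r$.

### 6.1 Sampling and Laplace smoothing

The learner observes $n$ stems. Let $\nu_r$ be the number of them that end at $r$.

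At $r$, it also performs *rounds*, each made of one *pilot* excursion and four *recorded* excursions. The number $J_r$ of rounds is the least number such that every state of $C_r$ lies on at least $\nu_r$ pilot excursions. Section 6.5 schedules these observations using only resets to $s_0$.

The sample $W$ consists of the stems and the $K_r=4J_r$ recorded excursions at each root. Note that $K_r\ge4\nu_r$, and that $K_r=0$ if $\nu_r=0$. For the analysis, the pilot and recorded excursions at each root are initial segments of infinite i.i.d. sequences, independent of each other and of the stems.

Let $k_i$ be the number of successors of $i$ in the support. The output $\tilde A$ uses the Laplace offset $1/k_i$, a choice that goes back to Perks [13]:
$$\tilde a_{ij}=\frac{n_{ij}+1/k_i}{n_i+1}\ \text{ if }a_{ij}>0,\qquad\tilde a_{ij}=0\ \text{ otherwise}.$$
It has the same support as $A$, so the two chains agree on all CTL state formulas.

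A given sample has probability $\prod a_{ij}^{n_{ij}}\prod_r\mathbb P(4J_r=K_r\mid\nu_r)$. Both $K_r=n_r$ and $\nu_r=\sum_jn_{jr}-n_r$ are functions of $N$. Hence **$W$ is still uniform given $N$**. This is why the pilot excursions are not recorded.

### 6.2 Hitting times and the number of events

**Lemma 5.** *The expected number of events, including pilot excursions, is at most $31h(A)(n+m)$.*

*Proof.* Write $h=h(A)$. The stems cost at most $hn$.

Fix a root $r$. Let $\ell$ be the mean length of an excursion, and $q_x$ the probability that it contains $x\in C_r$. For $x\ne r$, Wald's identity shows that $\ell/q_x$ is the mean time to go from $r$ to $x$ and back. Both $R$ and $(R\setminus\{r\})\cup\{x\}$ are unavoidable, so $\ell/q_x\le2h$. For $x=r$, we have $\ell/q_r=\ell\le1+h\le2h$. Thus $\ell/q\le2h$, where $q=\min_xq_x$.

Condition on the stems. Markov's inequality applied to $2^{-\mathrm{Bin}(t,q_x)}$ gives
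$$\mathbb P(J_r>t)\le\sum_{x\in C_r}\mathbb P(\mathrm{Bin}(t,q_x)<\nu_r)\le m_r2^{\nu_r}e^{-tq/2}.$$
Summing the minimum of this bound and $1$ over $t\geq0$, we get
$$\mathbb EJ_r\le1+\frac2q(\log m_r+\nu_r\log2+1)\le\frac{3(\nu_r+m_r)}q.$$
By Wald's identity, the rounds at $r$ cost $5\ell\,\mathbb EJ_r\le30h(\nu_r+m_r)$. Sum over $r$. □

### 6.3 PAC bounds for covering the BSCCs

Call a root $r$ *covered* if every state of $C_r$ lies on at least $\nu_r$ of the excursions in $W$. Let $L$ be the number of stems that end at an uncovered root.

**Lemma 6.** *With probability at least $1-\delta/2$, we have $\mathbb E[L\mid N]\le2m+3\log(2/\delta)$.*

*Proof.* Condition on the stems and fix $x\in C_r$. Let $\xi_t$ and $\eta_t$ count the pilot and the recorded excursions containing $x$ in the first $t$ rounds. Since $(1+2q_x)(1-q_x/2)^4\le1$, the process $3^{\xi_t}2^{-\eta_t}$ is a nonnegative supermartingale starting at $1$.

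At time $J_r$ we have $\xi_{J_r}\ge\nu_r$. By optional stopping, $\mathbb P(\eta_{J_r}<\nu_r)\le(2/3)^{\nu_r}$. So $r$ is uncovered with probability at most $m_r(2/3)^{\nu_r}$.

Different roots are independent given the stems. Hence
$$\mathbb E(3/2)^L\le\prod_r(1+m_r)\le2^m.$$
By Jensen's inequality the same bound holds with $\mathbb E[L\mid N]$ in place of $L$. Markov's inequality concludes, since $\log2/\log(3/2)<2$ and $1/\log(3/2)<3$. □

### 6.4 A matrix accurate for all CTL properties

We can now state the main result.

**Theorem 5.** *Let $A$ be a DTMC with known support, $\Psi$ a fixed finite nonempty set of hitting properties, and $0<\delta<1$. With probability at least $1-\delta$,*
$$\mathcal D_\Psi(A,\tilde A)\le\sqrt{\frac{\log(4|\Psi|/\delta)}{2n}}+\frac{178m+6\log(2/\delta)}n.\tag{6}$$
*Consequently, (1) holds for*
$$n=\Big\lceil\frac{\log(4|\Psi|/\delta)}{2\varepsilon^2}+\frac{356m+12\log(2/\delta)}\varepsilon\Big\rceil,\tag{7}$$
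*at cost at most $31h(A)(n+m)$. In particular, for $\varepsilon,\delta\le1/2$, all CTL path formulas are learned simultaneously at cost*
$$O\Big(h(A)\,\frac{m+\log(1/\delta)}{\varepsilon^2}\Big),\qquad\text{where }h(A)\le B(A).$$

*Proof.* Fix $\varphi=(D,E)\in\Psi$. We may assume $s_0\notin D$, since otherwise there is no error.

*Step 1: a Monte-Carlo estimator.* At each root $r\notin D$, cut the infinite sequence of recorded excursions into *blocks*, by cutting after each excursion that meets $D$. The blocks are i.i.d., and finite because $D$ meets $C_r$.

Complete the stems as follows. A stem that meets $D$ is left as it is. The $k$-th stem that avoids $D$ and ends at $r$ is continued by the $k$-th block at $r$. Cut each resulting path at its first visit to $D$.

Distinct stems use distinct blocks, so this gives $n$ independent runs of $A$ stopped at $D$. Let $Y_l$ indicate that the $l$-th one lies in $E$. Then Theorem 1 applies to their mean $\bar Y$, with $\gamma=\gamma(A,\varphi)$.

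Let $Y_l'=Y_l$ if stem $l$ ends at a covered root, and $Y'_l=0$ otherwise. At a covered root $r\notin D$, the sample contains at least $\nu_r$ complete blocks. So $Y_l'$ is a function of $W$.

The law of $W$ given $N$ is invariant under permuting the complete blocks at a root, and under permuting the stems. Neither operation changes which roots are covered. By the first invariance, $\mathbb E[Y_l'\mid N]$ is unchanged if stem $l$ uses the first block instead of its own. By the second, it then does not depend on $l$. With $\beta=\mathbb E[L\mid N]/n$, we obtain
$$\mathbb E[Y_1'\mid N]=\frac1n\sum_l\mathbb E[Y_l'\mid N]\ge\mathbb E[\bar Y\mid N]-\beta.\tag{8}$$

*Step 2: stopping the walks.* From now on we fix $N$, and $\hat A$ is the frequency estimator. For each root $r\notin D$ with $\nu_r>0$, put $\theta_r=\nu_r/(4K_r)$. Call such a root *slow* if an $\hat A$-excursion from it meets $D$ with probability less than $\theta_r$.

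Set $\kappa=1$ on $D$ and outside $V$, set $\kappa(r)=\theta_r$ at slow roots, and set $\kappa=0$ elsewhere.

Multiply the identity of Lemma 1 by $\hat a_{ir}$ and sum over $i\in V$. The right side becomes $\nu_r+K_r$, and the excursions contribute $K_r$ to the left side. So an $\hat A$-stem ends at $r$ with probability $\nu_r/n$.

Once at $r\notin D$, the stopped walk starts at most $1/\theta_r$ excursions on average. At a slow root this is due to the coin, and at any other root to the chance of meeting $D$. Whether an excursion is started depends only on the past. Hence, by Lemma 1,
$$g(i)\le g_{s_0}(i)+\sum_{r\in R\cap V}\frac{4K_r}ng_r(i)\le\frac{4n_i}n.$$

Run the urn walk on the stacks of $W$. It follows the first stem and then the excursions at its endpoint, until it stops or jams. By Lemma 2 and Proposition 1, the laws $P$ and $Q$ differ on any set of outcomes by at most
$$\Delta=68m/n.$$
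We also write $Q$ for the joint law of $W$ and the coins, given $N$.

*Step 3: slow roots carry little mass.* Let $\mathsf{Slow}$ be the event that the walk visits a slow root, and $\mathsf{Stop}$ the event that a coin stops it there. Let $\mathsf{Cov}$ be the event that the first stem ends at a covered root. By symmetry of the stems, $Q(\neg\mathsf{Cov})=\beta$.

At a slow root, the $\hat A$-walk is more likely to be stopped by the coin than to meet $D$ in the next excursion. Therefore
$$P(\mathsf{Stop})\ge\tfrac12P(\mathsf{Slow}).\tag{9}$$

Under $Q$, condition on the stems and on the multiset of excursions at each root. These data determine $\mathsf{Slow}$ and $\mathsf{Cov}$, and leave the order of the excursions uniform.

Suppose both events hold, with root $r$. Then $d\ge\nu_r$ of the $K_r$ excursions meet $D$. The position of the first of them has mean $(K_r+1)/(d+1)\le K_r/\nu_r$. One coin is tossed before each excursion, so the walk is stopped at $r$ with probability at most $\theta_rK_r/\nu_r=1/4$. Thus
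$$Q(\mathsf{Stop}\cap\mathsf{Cov})\le\tfrac14Q(\mathsf{Slow}).\tag{10}$$

Combining (9), (10) and Step 2,
$$Q(\mathsf{Slow})\le2P(\mathsf{Stop})+\Delta\le2Q(\mathsf{Stop})+3\Delta\le\tfrac12Q(\mathsf{Slow})+2\beta+3\Delta.$$
So $Q(\mathsf{Slow})\le4\beta+6\Delta$, and (10) gives
$$Q(\mathsf{Stop}\cap\mathsf{Cov})\le\beta+\tfrac32\Delta.\tag{11}$$

*Step 4: conclusion.* If $Y_1'=1$, then $\mathsf{Cov}$ holds, and the urn walk produces a path of $E$ unless $\mathsf{Stop}$ occurs. By (8) and (11),
$$P(E)\ge Q(E)-\Delta\ge\mathbb E[\bar Y\mid N]-2\beta-\tfrac52\Delta.$$

Row $i$ of $\tilde A$ is a mixture of row $i$ of $\hat A$ and the uniform law on the successors of $i$, the latter with weight $1/(n_i+1)$. So a run of $\tilde A$ can be coupled to extend the stopped $\hat A$-walk, except with probability at most $\sum_ig(i)/(n_i+1)\le4m/n$. Hence
$$\gamma(\tilde A,\varphi)\ge P(E)-\frac{4m}n\ge\mathbb E[\bar Y\mid N]-2\beta-\frac{174m}n.$$
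The same argument applies to $\neg\varphi$, with $1-Y_l$ in place of $Y_l$. Together they give
$$|\gamma(\tilde A,\varphi)-\mathbb E[\bar Y\mid N]|\le\frac{174m+2\,\mathbb E[L\mid N]}n.$$

The right side does not depend on $\varphi$, and Lemma 6 bounds it with probability at least $1-\delta/2$. Apply Theorem 1 with a union bound over $\Psi$, at total level $\delta/2$. This proves (6).

The value (7) follows from $\sqrt y\le\varepsilon/2+y/(2\varepsilon)$, and the cost from Lemma 5. For the last claim, use $|\Psi_{\rm CTL}|\le5^m$. □

### 6.5 Algorithm

The rounds at a root are performed right after the stems that reach it. The total number of rounds at $r$ is then exactly $J_r$. The algorithm only maintains counters. It never computes $B(A)$ or $h(A)$, and it depends on $\Psi$ only through the number $n$.

**Algorithm 1: Learning a matrix accurate for CTL**

```
Data: the support, s0, and n given by (7) with 5^m in place of |Ψ|
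choose a root other than s0 in each BSCC
set all counters n_ij, ν_r, c_x to 0
repeat n times:
    reset, observe a stem, and add its transitions to (n_ij)
    r := last state of the stem;  ν_r := ν_r + 1
    while c_x < ν_r for some x in C_r:
        observe one excursion; add 1 to c_x for each distinct x on it
        observe four excursions; add their transitions to (n_ij)
Output: (n_ij + 1/k_i) / (n_i + 1) on the support, and 0 elsewhere
```

## 7 Comparison and Discussion

Our comparison is analytical. Table 1 lists orders of magnitude for the number of events. Its first row assumes that the states have transition probabilities bounded away from $0$ and $1$.

| Result | Guarantee | Events |
|---|---|---|
| [3, Theorem 6] | each CTL formula | $B^2m\log(m/\delta)/\varepsilon^2$, and more if some states are rare |
| Theorem 5 | each CTL formula | $h\,(m/\varepsilon+\log(1/\delta)/\varepsilon^2)$ |
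| Theorem 5 | all CTL formulas at once | $h\,(m+\log(1/\delta))/\varepsilon^2$ |
| Theorem 2 (lower bound, $h=B$) | all CTL formulas at once | $B\,(m+\log(1/\delta))/\varepsilon^2$ |

*Table 1: Number of observed events. In all cases $h\le B$.*

The dependence on the conditioning becomes linear, and the confidence term is added to $m$ instead of multiplying it. When some states are rare, the gain can be exponential in $m$, as in Example 1.

Three limitations remain. First, the guarantee concerns runs from $s_0$, as in the specification of [3]; this is what allows rare states to be ignored. Second, we have not optimized the constants in the term of order $m/n$. Third, Theorem 4 shows that order $m/\varepsilon$ runs are necessary for a single unknown LTL formula, but we do not know whether they are necessary for a single unknown CTL formula.

## 8 Conclusion

For DTMCs with $m$ states, known support and conditioning at most $B$, the worst-case cost of learning a model accurate for all CTL path formulas is $\Theta(B(m+\log(1/\delta))/\varepsilon^2)$ events. Laplace smoothing attains it, without knowing $B$ and without visiting every state. For a fixed set of properties, the error bound of the learned model is that of Monte-Carlo estimation plus a term of order $(m+\log(1/\delta))/n$. A natural next question is whether another estimator can remove the dependence on $m$ for a single unknown CTL formula.
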